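\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning a Deep Convolutional Neural Network with Small Kernels\\ below the Tensor Decomposition Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much data a polynomial-time algorithm needs to learn a deep non-overlapping convolutional network with one kernel per layer and $p$ i.i.d.\ inputs. Existing efficient methods use at least $\sqrt p$ examples, the threshold familiar from tensor decomposition. We show that this barrier disappears when the kernels have bounded length. For every $\gamma>0$, our algorithm reaches mean squared error $\eps$ in polynomial time from $p^{\gamma}\poly(1/\eps)$ examples. The depth and the kernel weights are arbitrary, and the activations are unknown monotone Lipschitz functions. In time $p^{O(\log\log p)}\poly(1/\eps)$, the sample size drops to $\poly(\log p,1/\eps)$. Both results lie on one trade-off between time and data, which we prove is tight for statistical query algorithms up to constants in the exponents. For kernels of unrestricted length, we give a polynomial-time algorithm that learns every such network at the $\sqrt p$ threshold.
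\end{abstract}

\section{Introduction}
A convolutional neural network (CNN) reuses a few weights at many locations. A stack of $D$ kernels of length $d$, each applied with stride $d$, reads $p=d^D$ inputs and has only $dD$ weights. For short kernels this is logarithmic in $p$, so very little data should determine the network. Whether an efficient training algorithm can make do with so little data is a separate question.

Oymak and Soltanolkotabi \cite{OS} introduced a planted model in which this question can be studied. Their estimator, DeepTD, is the best rank-one approximation of a tensor of correlations between labels and inputs. It approximates the kernels from roughly $dD$ Gaussian examples, provided that the activations are smooth and the kernels are diffuse with $d\gtrsim D^2$. They left open whether it can be computed efficiently at that sample size. Later results point to an obstacle. Spectral unfolding uses about $d^{\lceil D/2\rceil}$ examples, and the guarantee for online SGD uses about $d^{D-1}$ \cite{Bruna}. For fixed $D$ and growing $d$, low-degree lower bounds indicate that about $d^{D/2}=\sqrt p$ examples are needed even with linear activations \cite{LZ}. These results concern long kernels. Practical networks are deep and have short kernels, as do the first experiments in \cite{OS}. Dai and Bruna \cite{DB} single out this regime as an open direction in which central limit arguments are unavailable.

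In this paper we show that short kernels remove the $\sqrt p$ barrier. For $1/D\le\delta\le1$, we learn to any constant accuracy with
\[
e^{\delta D}\poly(dD)\ \text{ examples}\qquad\text{in time}\qquad (C/\delta)^{dD}\poly(p).
\]
When $d$ and $\delta$ are fixed, the time is polynomial in $p$, and the sample size is as small a power of $p$ as we wish. We assume no diffuseness, no smoothness and no lower bound on the gain of the network, but we do require monotone activations.

Two observations drive the proof. First, a network can be learned from the bottom up so that the errors of different layers \emph{add}, provided that error is measured by a suitable conditional covariance. Losing a fixed constant factor per layer would cost a fixed power of $p$. Second, to pool the information from all locations we need only coarse entrywise \emph{overestimates} of the kernels, and there are few enough of these to try them all. The first observation also leads to an algorithm for kernels of any length, which needs no search and uses about $\sqrt p$ examples.

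\section{Problem formulation and models}
Fix a depth $D\ge2$ and kernel lengths $d_1,\dots,d_D\ge2$. Put
\[
p=\prod_{\ell=1}^D d_\ell,\qquad N=\sum_{\ell=1}^D d_\ell,\qquad d_{\max}=\max_\ell d_\ell .
\]
The units of the network form a tree. Layer $0$ consists of the $p$ inputs and layer $D$ is the root. Layer $\ell$ has $p_\ell=p/(d_1\cdots d_\ell)$ nodes, and a node $v$ in it has children $v1,\dots,vd_\ell$. The \emph{patch} $x_v$ is the vector of inputs below $v$.

\begin{definition}[Non-overlapping CNN]
Let $k^{(\ell)}\in\R^{d_\ell}$ be unit vectors, and let $\phi_\ell:\R\to\R$ be nondecreasing and $1$-Lipschitz. Set $h_v=x_v$ at the leaves. For $v$ in layer $\ell\ge1$ set
\[
z_v=\sum_{j=1}^{d_\ell}k^{(\ell)}_jh_{vj},\qquad h_v=\phi_\ell(z_v).
\]
The output of the network is $f(x)=h_{\rm root}$.
\end{definition}

\begin{itemize}
\item \textbf{Activations.} ReLU, leaky ReLU, softplus, sigmoid and tanh are all allowed. So is an arbitrary bias in each layer, since it can be absorbed into $\phi_\ell$.
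\item \textbf{Scale.} Unit norms only fix the scale of the output. For general nonzero kernels, put $L_\ell=\prod_{i\le\ell}\|k^{(i)}\|$, normalize the kernels, and replace $\phi_\ell(t)$ by $\phi_\ell(L_\ell t)/L_\ell$. This divides $f$ by $L_D$. Errors are thus measured relative to the product of the kernel norms, as in \cite{OS}.
\item \textbf{Data.} The coordinates of $x$ are i.i.d.\ with $\E x_i=0$, $\E x_i^2\le1$ and $\E x_i^4\le3$. The label is $y=f(x)+\xi$, where $\E[\xi\mid x]=0$ and $\E\xi^4\le3$. This includes Gaussian inputs with noiseless labels.
\item \textbf{Goal.} The learner knows $d_1,\dots,d_D$ and receives independent copies of $(x,y)$. It knows neither the kernels, nor the activations, nor the input law. It \emph{learns to accuracy} $\eps\in(0,1/2]$ if, with probability at least $3/4$, it outputs $\hat f$ with $\E(\hat f(x)-f(x))^2\le\eps$. Running time counts arithmetic operations.
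\end{itemize}

All patches in a layer have the same law, and each node of the layer applies the same function to its patch. We may therefore regard functions attached to different nodes as functions of one generic patch.

\begin{definition}[Path gain and local regression]
The path gain $K_v$ is the product of the kernel weights on the path from $v$ to the root, with $K_{\rm root}=1$. The local regression at $v$ is the function $g_v(\cdot)=\E[y\mid x_v=\cdot\,]-\E y$.
\end{definition}

Note that $\sum_vK_v^2=1$ in each layer. The next definition describes the coarse information about the kernels that our algorithm uses.

\begin{definition}[Envelope]
Vectors $w^{(\ell)}\in\R^{d_\ell}$, $2\le\ell\le D$, form an envelope of the network if
\begin{equation}\label{env}
w^{(\ell)}_jk^{(\ell)}_j\ge\big(k^{(\ell)}_j\big)^2\quad\text{for all }\ell,j .
\end{equation}
Its cost is $\prod_{\ell\ge2}\|w^{(\ell)}\|$. We define $W_v$ like $K_v$, with $w$ in place of $k$.
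\end{definition}

In words, $w^{(\ell)}_j$ has the sign of $k^{(\ell)}_j$ and at least its magnitude. In the analysis we also put $w^{(1)}=k^{(1)}$, which the algorithm never uses.

\section{Algorithm: Deep Calibration (DeepCal)}\label{sec:alg}
The algorithm replaces each patch by a \emph{summary} $t_v$ that takes few values and keeps what the patch says about the label. Summaries are randomized, and each evaluation uses fresh independent coins. Every estimate below is computed from a fresh batch of examples.

Fix an integer $B\ge2$ and a grid of $B$ equally spaced points from $-\sqrt B$ to $\sqrt B$. For $u\in\R$, let $Q(u)$ be the grid point nearest to $u$ with probability $1-B^{-2}$, and a uniformly random grid point otherwise. The summary of a leaf is $Q(x_v)$. The following routine merges the summaries $t_1,\dots,t_d$ of the children of a patch. It is guided by a mean-zero function $G$ of the patch, which it accesses only through covariances.

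\medskip\noindent\textbf{Routine} $\textsc{Fit}(G;t_1,\dots,t_d)$.
\begin{enumerate}
\item For each $j$ and each value $\sigma$ of $t_j$, let $\hat q_{j,\sigma}$ be the empirical frequency of $\{t_j=\sigma\}$. Define the feature vector $\Psi$ by
\[
\Psi_{j,\sigma}=\big(\one\{t_j=\sigma\}-\hat q_{j,\sigma}\big)/\sqrt{\hat q_{j,\sigma}} .
\]
Obtain an estimate $\hat a$ of $a=\Cov(G,\Psi)$, and set $\theta_1=0$.
\item For $s=1,\dots,B$, put $u_s=\ip{\theta_s}{\Psi}/\|\theta_s\|$ (zero if $\theta_s=0$) and $c_s=Q(u_s)$. For each grid point $\sigma$, obtain estimates of
\[
b_{s,\sigma}=\Cov(G,\one\{c_s=\sigma\})\qquad\text{and}\qquad M_{s,\sigma}=\E[\Psi\mid c_s=\sigma],
\]
the latter by an empirical mean. Update $\theta_{s+1}=\theta_s+\hat a-\sum_\sigma\hat b_{s,\sigma}\hat M_{s,\sigma}$.
\item Return the summary $t=(S,c_S)$, where the coin $S$ is uniform on $\{1,\dots,B\}$.
\end{enumerate}

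The update estimates $\E[(G-\E[G\mid c_s])\Psi]$. This is the Isotron step \cite{KS}, with binning in place of isotonic regression. The use of a random iterate follows \cite{HTY}.

\medskip\noindent\textbf{Shared DeepCal.} Given an envelope, process the layers $\ell=1,\dots,D$ in turn. In each layer call \textsc{Fit} once, with
\[
G=\sum_{v\text{ in layer }\ell}W_v\,g_v ,
\]
and use the resulting rule at every node of the layer. For a feature $\psi$, estimate $\Cov(G,\psi)$ by averaging the unbiased statistic
\begin{equation}\label{pooled}
\tfrac12(y-y')\sum_vW_v\big(\psi(x_v)-\psi(x'_v)\big)
\end{equation}
over independent pairs of examples $(x,y),(x',y')$.

\medskip\noindent\textbf{Nodewise DeepCal.} This version needs no envelope. It calls \textsc{Fit} separately at each node $v$, with $G=g_v$. The calls within a layer run in parallel, and their covariances are estimated jointly by the spectral method of Lemma \ref{lem:joint}.

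\medskip\noindent\textbf{Output.} Both versions compute the empirical mean of $y$ for each value of $t_{\rm root}$ and clip it to $[\bar y-B,\bar y+B]$, where $\bar y$ is the average label. They then draw the coins of all nodes once and freeze them. The predictor $\hat f$ evaluates $t_{\rm root}$ and looks up the corresponding mean. It is a network of lookup tables on the same tree as $f$.

\section{Main results}
We first analyze DeepCal when an envelope is available. We then remove the envelope to obtain the main theorem, and show that the resulting trade-off is tight for statistical queries. The last subsection treats kernels of any length. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Learning from an envelope}
\begin{theorem}\label{thm:env}
Given an envelope of cost at most $\Lambda$, shared DeepCal learns to accuracy $\eps$ from
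\[
n=d_{\max}\,(\Lambda D/\eps)^C\log p
\]
examples, in time $np\,(\Lambda D/\eps)^C$.
\end{theorem}

The cost of the envelope is the only quantity here that can grow exponentially with depth. As an example, suppose the kernels are nonnegative and $\mu$-diffuse in the sense of \cite{OS}, that is, $\|k^{(\ell)}\|_\infty\le\mu/\sqrt{d_\ell}$. The constant vectors with entries $\mu/\sqrt{d_\ell}$ then form an envelope of cost $\mu^{D-1}$. For fixed $\mu$, $D$ and $\eps$, these networks are learned efficiently from a nearly linear number of examples in the number of weights.

\subsection{Learning networks with small kernels}
\begin{theorem}[Main theorem]\label{thm:main}
For every $\delta\in[1/D,1]$, there is an algorithm that learns every non-overlapping CNN to accuracy $\eps$ from
\[
e^{\delta D}\,N\,(D/\eps)^C\log p\quad\text{examples, in time}\quad (C/\delta)^{d_2+\dots+d_D}\,(p/\eps)^C .
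\]
In particular, if all kernel lengths are at most a constant $d$, the following hold at every depth.
\begin{enumerate}
\item[(i)] For every fixed $\gamma\in(0,1/2]$, a sample of size $O(p^\gamma\eps^{-C})$ suffices in time $O(p^{Cd\log(1/\gamma)}\eps^{-C})$.
\item[(ii)] A sample of size $\poly(\log p,1/\eps)$ suffices in time $p^{O(\log\log p)}\eps^{-C}$.
\end{enumerate}
\end{theorem}

Part (i) shows that no power of the input dimension is a computational barrier for short kernels. The algorithm searches over kernels at a resolution of order $\delta$, which does not depend on $\eps$ and is constant in part (i). Such a guess is useless as a predictor: even for linear activations, its correlation with $f$ can decay exponentially in $D$. It serves only to weight the locations in \eqref{pooled}. The activations are not searched over at all.

To obtain small \emph{relative} error, one takes $\eps$ proportional to $\Var f$. Some dependence on $1/\Var f$ is unavoidable with noisy labels. For tanh networks with Gaussian inputs, every choice of unit kernels gives $\Var f\ge1/(3D+1)$.\footnote{All units are symmetric, and they have kurtosis at most $3$. Indeed, weighted sums of independent centered variables preserve this bound. So does tanh: after rescaling to the same mean, $\tanh^2z$ is an increasing function of $z^2$ that crosses $z^2$ once, from above. Now $\tanh^2z\ge z^2/(1+z^2)$ and Cauchy--Schwarz give $1/\E\tanh^2z\le1/\E z^2+3$.} Both parts of the theorem then hold for relative error. If instead $\Var f\ge\lambda^{D}$ for a fixed $\lambda\in(0,1)$ and all lengths equal $d$, constant relative error costs $O(p^{\gamma+C\log(1/\lambda)/\log d})$ examples. For small $\gamma$, this is still below $\sqrt p$ once $d$ is a large enough constant.

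\subsection{Optimality of the trade-off}
A statistical query of tolerance $\tau$ submits a function $q$ with values in $[-1,1]$ and receives $\E q(x,y)$ up to an adversarial error of at most $\tau$ \cite{Kearns}. The quantity $\tau^{-2}$ plays the role of the sample size.

\begin{theorem}\label{thm:sq}
Let $d_1=\dots=d_D=d$, and let $x\sim\mathcal N(0,I_p)$ and $\xi\sim\mathcal N(0,1)$ be independent. There is an absolute constant $c_0>0$ such that the following holds for $1/D\le\delta\le c_0$. Learning to accuracy $1/8$ with queries of tolerance $e^{-\delta D}$ requires at least
\[
(c_0/\delta)^{(d-1)D/2}
\]
queries, even if all activations are the identity. Conversely, if also $\delta\ge C\log(dD)/D$, then $(C/\delta)^{dD}$ such queries suffice for every network with $|\E f|\le1$.
\end{theorem}

For small $\delta$ in this range, the logarithm of the query complexity is therefore $\Theta(dD\log(1/\delta))$. Within this model, the factor $\log(1/\gamma)$ in part (i) of Theorem \ref{thm:main} and the factor $\log\log p$ in part (ii) are both necessary. We do not claim a lower bound for arbitrary algorithms.

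\subsection{Learning networks with kernels of any length}
The search in Theorem \ref{thm:main} is too expensive for long kernels. It can be avoided at the price of a larger sample.

\begin{theorem}\label{thm:sqrt}
Nodewise DeepCal learns every non-overlapping CNN to accuracy $\eps$ from
\[
(\sqrt p+d_{\max})\,(D/\eps)^C\log p
\]
examples, in time $(p/\eps)^C$.
\end{theorem}

With equal lengths, the leading factor is $d^{D/2}$ for both odd and even $D$. With identity activations the problem is rank-one tensor regression, so the low-degree bound of \cite{LZ} is evidence that this exponent is optimal for fixed $D$ and growing $d$. Thus unknown nonlinearities and spiky kernels do not raise the exponent of the linear problem. Weight sharing is essential to all three upper bounds. Without it the model contains every linear function of unit norm, and $\Omega(p)$ examples are necessary.

\section{Recovering the kernels}
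The results above concern prediction, which makes sense even when the kernels are not identifiable. Under a gain condition, the kernels can be read off from the predictor without further data. For an input coordinate $i$, let $A_i(x)\in[0,1]$ be the product of the right derivatives $\phi'_\ell(z_v)$ along the path from $i$ to the root.

\begin{theorem}\label{thm:ker}
Let $x\sim\mathcal N(0,I_p)$, and let each $\phi'_\ell$ have total variation at most $V$, where $V\ge1$. Suppose that for some $\alpha\in(0,1]$ one of the following holds.
\begin{enumerate}
\item[(a)] Each $\phi'_\ell$ takes values in $\{0,1\}$, as for ReLU, and $\E A_i\ge\alpha$ whenever $K_i\ne0$.
\item[(b)] $\E[1/A_i]\le1/\alpha$ whenever $K_i\neq0$.
\end{enumerate}
Let $\eta\in(0,1/2]$, and run the algorithm of Theorem \ref{thm:main} or \ref{thm:sqrt} with $\eps=(\alpha\eta/(DV))^C$. Given $\alpha$, $V$ and the case that applies, one can compute from its output, in time $\poly(p,1/\eps)$, unit vectors $\hat k^{(\ell)}$ such that with probability at least $2/3$,
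\[
\min_{\pm}\|\hat k^{(\ell)}\pm k^{(\ell)}\|\le\eta\quad\text{for all }\ell .
\]
\end{theorem}

The population tensor of DeepTD is the arithmetic mean of $\nabla f$, which is only approximately rank one. In case (b) we use the entrywise signed \emph{geometric} mean of $\nabla f$, which has rank exactly one. A ratio of two moments does the same in case (a). Consequently the error tends to zero even for kernels of length two.

\section{Related work}
\noindent\textbf{Neural networks:} The model, its tree representation and the factorization of the gradient along paths come from \cite{OS}. That paper allows non-monotone activations, which we do not. Bruna \cite{Bruna} studies the same model under the name multiscale single-index model, with fixed depth, smooth activations and delocalized kernels. Dai and Bruna \cite{DB} analyze SGD on the squared loss for $D=2$. Non-overlapping networks with one hidden layer were treated earlier in \cite{BG,ZSD}. Guarantees for other deep hierarchical targets appear in \cite{DPZK,RDKL,Daniely}. Classical results on tree-shaped targets include Schapire's algorithm for read-once formulas under product distributions \cite{Schapire} and the algorithm of Hancock, Golea and Marchand for non-overlapping perceptron networks, which uses membership queries \cite{HGM}.

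\medskip\noindent\textbf{Calibration:} The routine \textsc{Fit} builds on the Isotron \cite{KS,KKKS} and on its analysis by Hu, Tian and Yang \cite{HTY}. Its guarantee is a form of calibrated multiaccuracy \cite{GHKRW}, and we prove it by Blackwell's approachability argument \cite{Blackwell}. What we add is that this guarantee composes across layers without amplification (Lemma \ref{lem:tele}), and continues to do so when the kernels are replaced by an envelope.

\medskip\noindent\textbf{Tensor decomposition:} The $\sqrt p$ threshold is familiar from tensor PCA \cite{RM} and tensor regression \cite{LZ}. For tensor PCA of fixed order, subexponential algorithms go below it \cite{WEM}, and statistical query lower bounds are known \cite{DH}. Our lower bound applies the pairwise correlation method of \cite{FGRVX} to tensors of growing order. Lemma \ref{lem:joint} uses the sequential compression of the tensor-train SVD \cite{Oseledets}, together with unbiased Gram matrix estimates as in \cite{XY,CLX}. It differs from these works in that each node has its own features and no spectral gap is assumed.

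\section{Conclusion}
For non-overlapping CNNs with monotone activations and kernels of bounded length, any positive power of the input dimension is enough data for polynomial-time learning. A slightly superpolynomial running time reduces this to a polynomial in the number of weights, and statistical query algorithms cannot avoid that running time. The exponents of $D$ and $1/\eps$ in our bounds are large, and we have not tried to optimize them. The analysis relies on independent inputs and on a single channel. It remains open whether gradient descent can achieve a comparable sample size.

\section{Proofs}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $\|X\|_r=(\E|X|^r)^{1/r}$ for a random variable $X$. We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

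\subsection{Useful lemmas and definitions}\label{sec:useful}
\begin{lemma}\label{lem:basic}
For every node $v$ we have $\Var h_v\le1$ and $\|h_v-\E h_v\|_4\le2$. Moreover, $g_v=K_vF_v(h_v)$ for a nondecreasing $1$-Lipschitz function $F_v$, and
\[
\|g_v\|_2\le|K_v|,\qquad\|g_v\|_4\le2|K_v| .
\]
\end{lemma}
\begin{proof}
Let primes denote evaluation at an independent copy of $x$. We claim that $\E(h_v-h'_v)^2\le2$ and $\E(h_v-h'_v)^4\le12$. This holds at the leaves. At an inner node, $z_v-z'_v=\sum_jk_j(h_{vj}-h'_{vj})$ is a sum of independent symmetric terms. Its second moment is at most $2$, and its fourth moment is at most
\[
12\sum_jk_j^4+3\cdot4\sum_{i\ne j}k_i^2k_j^2=12 .
\]
The claim follows because $|h_v-h'_v|\le|z_v-z'_v|$.

Now fix all inputs outside $x_v$ and view $f$ as a function of the value of $h_v$. Its difference quotients lie between $0$ and $K_v$. The fixed inputs are independent of $x_v$, so averaging over them gives the stated form of $g_v$. The moment bounds follow from the claim, since $\Var X=\frac12\E(X-X')^2$ and $\|X-\E X\|_4\le\|X-X'\|_4$.
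\end{proof}

In particular $\|y-\E y\|_4\le4$.

\begin{lemma}\label{lem:round}
Let $\E u^2\le3$, and let the coins of $Q$ be independent of $(u,G)$. Then
\[
\big|\E\big[(G-\E[G\mid Q(u)])\,u\big]\big|\le C\|G\|_4B^{-1/4}.
\]
\end{lemma}
\begin{proof}
We may replace the factor $u$ by $u-Q(u)$. By H\"older's inequality, it suffices to show that $\|u-Q(u)\|_{4/3}\le CB^{-1/4}$. Rounding within the range of the grid contributes at most $2/\sqrt B$. The event $|u|>\sqrt B$ contributes at most $(3B^{-1/3})^{3/4}$. The uniformly random output contributes at most $B^{-3/2}(\sqrt3+\sqrt B)$.
\end{proof}

\noindent\textbf{Estimates that do not involve labels.} By construction, every summary has at most $B^2$ values, each of probability at least $B^{-4}$. Each value of $c_s$ has probability at least $B^{-3}$. Put $q_{j,\sigma}=\Pro(t_j=\sigma)$, and call a run of \textsc{Fit} \emph{regular} if, for all indices,
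\[
|\hat q_{j,\sigma}-q_{j,\sigma}|\le B^{-5}/\sqrt d\qquad\text{and}\qquad\|\hat M_{s,\sigma}-M_{s,\sigma}\|\le1/B .
\]
The first condition gives $q_{j,\sigma}/2\le\hat q_{j,\sigma}\le2q_{j,\sigma}$. Hence each block $\Psi_j=(\Psi_{j,\sigma})_\sigma$ has norm at most $2B^2$. The blocks are independent, so $\Cov(\Psi)\preceq2I$. Also $\|\E\Psi\|^2=\sum(q_{j,\sigma}-\hat q_{j,\sigma})^2/\hat q_{j,\sigma}\le1$. Therefore
\begin{equation}\label{white}
\E\Psi\Psi^T\preceq3I\qquad\text{and}\qquad\|M_{s,\sigma}\|\le\sqrt3\,B^{3/2}.
\end{equation}
Regularity follows once the empirical means of the variables $\one\{t_j=\sigma\}$, $\one\{c_s=\sigma\}$ and $\Psi_{j,\sigma'}\one\{c_s=\sigma\}$ have error at most $B^{-C}/\sqrt d$. These variables are bounded by $2B^2$. By Hoeffding's inequality and a union bound, batches of size $d_{\max}B^C\log p$ make all runs of \textsc{Fit} regular with probability at least $0.99$, in either version of DeepCal.

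\medskip\noindent\textbf{The potential.} Given an envelope and summaries at all nodes, define
\[
r_v=g_v-\E[g_v\mid t_v],\qquad\Delta_v=\E[r_vh_v]=\E\Cov(g_v,h_v\mid t_v),\qquad\Phi_\ell=\sum_{v\text{ in layer }\ell}W_v\Delta_v .
\]
At the root $g_v=f-\E f$, so $\Phi_D=\E\Var(f\mid t_{\rm root})$. Summing \eqref{env} over $j$ shows that $\|w^{(\ell)}\|\ge1$. If the cost is at most $\Lambda$, it follows that in every layer
\begin{equation}\label{wnorm}
\sum_vW_v^2\le\Lambda^2\qquad\text{and}\qquad\sum_v|W_vK_v|\le\Lambda .
\end{equation}
Lemmas \ref{lem:basic} and \ref{lem:round} then give
\begin{equation}\label{phi0}
\Phi_0\le C\Lambda B^{-1/4}.
\end{equation}

\begin{lemma}\label{lem:out}
With $B^C$ examples, the output step returns $\hat f$ satisfying $\E(\hat f-f)^2\le C(\Phi_D+B^{-2})$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
Each value of $t_{\rm root}$ has probability at least $B^{-4}$, and the conditional variance of $y$ given that value is at most $16B^4$. By Chebyshev's inequality, with probability $0.99$ we have $|\bar y-\E y|\le1$, and all conditional means $\E[y\mid t_{\rm root}]=\E[f\mid t_{\rm root}]$ are estimated to within $1/B$. Clipping is $1$-Lipschitz, and by Lemma \ref{lem:basic} it changes $f$ by at most $C/B$ in $L^2$. The bound therefore holds on average over the coins. Markov's inequality gives it, with a larger $C$, for the frozen coins.
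\end{proof}

\subsection{Learning from an envelope (Proof of Theorem \ref{thm:env})}
We use two lemmas, whose proofs are given in Sections \ref{pf:tele} and \ref{pf:fit}. Write $\Psi_v$ for the feature vector used at $v$. The first lemma shows that the potential passes from one layer to the next with coefficient exactly one.

\begin{lemma}\label{lem:tele}
For $v$ in layer $\ell\ge1$, define the vector $\theta^*_v$ by
\[
(\theta^*_v)_{j,\sigma}=k^{(\ell)}_j\sqrt{\hat q_{j,\sigma}}\;\E[h_{vj}-\E h_{vj}\mid t_{vj}=\sigma].
\]
Then
\[
\Phi_\ell\le\Phi_{\ell-1}+\sum_{v\text{ in layer }\ell}W_v\ip{\theta^*_v}{\E[r_v\Psi_v]} .
\]
In a regular run, $\|\theta^*_v\|^2\le2$.
\end{lemma}

The second lemma shows that \textsc{Fit} makes the additional term small. It requires no structure of $G$.

\begin{lemma}\label{lem:fit}
Consider a regular run of \textsc{Fit} with $\E G=0$ and $\|G\|_4\le\kappa$. Put
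\[
\zeta=\|\hat a-a\|+2B^2\max_s\|\hat b_s-b_s\| .
\]
The returned summary satisfies $\|\E[(G-\E[G\mid t])\Psi]\|\le C\kappa B^{-1/4}+3\zeta$.
\end{lemma}

In shared DeepCal, all nodes of a layer use the same rule. Hence $\theta_v^*$ does not depend on $v$, and by linearity
\[
\sum_vW_v\,\E[r_v\Psi_v]=\E[(G-\E[G\mid t])\Psi],\qquad G=\sum_vW_vg_v .
\]
Lemma \ref{lem:basic} and \eqref{wnorm} give $\|G\|_4\le2\Lambda$.

Next we bound $\zeta$. Let $\psi$ be a scalar feature bounded by $2B^2$. The sum in \eqref{pooled} has independent symmetric terms bounded by $4B^2|W_v|$, so its $L^4$ norm is at most $CB^2\Lambda$. By Cauchy--Schwarz, \eqref{pooled} has second moment at most $CB^4\Lambda^2$. A run of \textsc{Fit} uses at most $(d_{\max}+1)B^2$ scalar features, each fixed before its batch is drawn. By Markov's inequality, batches of size $d_{\max}D\Lambda^2B^C$ give $\zeta\le1/B$ in all layers with probability at least $0.99$.

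The two lemmas now yield $\Phi_\ell\le\Phi_{\ell-1}+C\Lambda B^{-1/4}$. Together with \eqref{phi0}, this gives
\[
\Phi_D\le CD\Lambda B^{-1/4}.
\]
Take $B=\lceil(CD\Lambda/\eps)^4\rceil$ and apply Lemma \ref{lem:out}. The total failure probability is at most $0.1$. There are $O(DB)$ batches, and processing one example takes $pB^C$ operations. This proves the theorem. \qed

\subsubsection{Proof of Lemma \ref{lem:tele}}\label{pf:tele}
Fix $v$ in layer $\ell$ and drop the layer index from $k$, $w$ and $\phi$. By \eqref{env}, $W_vK_v\ge0$. Thus $W_vg_v=W_vK_vF_v(\phi(z_v))$ is a nondecreasing function of $z_v$. So is $z_v-h_v=z_v-\phi(z_v)$, because $\phi$ is $1$-Lipschitz. The association inequality, applied conditionally on $t_v$, gives $W_v\E[r_v(z_v-h_v)]\ge0$. That is,
\begin{equation}\label{step1}
W_v\Delta_v\le W_v\,\E[r_vz_v].
\end{equation}

Put $e_j=h_{vj}-\E[h_{vj}\mid t_{vj}]$. By the definition of $\theta_v^*$,
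\[
z_v=\text{constant}+\ip{\theta^*_v}{\Psi_v}+\sum_jk_je_j .
\]
The subtrees of the children are independent, including their coins. Hence $e_j$ has conditional mean zero given all the summaries $t_{v1},\dots,t_{vd_\ell}$ and the coins at $v$. These determine $t_v$, so $e_j$ is orthogonal to $\E[g_v\mid t_v]$. Conditioning on the inputs and coins of the subtree of $vj$, we obtain
\[
\E[r_ve_j]=\E[g_ve_j]=\E[g_{vj}e_j]=\Delta_{vj}.
\]
Since $\E r_v=0$, it follows that
\begin{equation}\label{step2}
\E[r_vz_v]=\ip{\theta^*_v}{\E[r_v\Psi_v]}+\sum_jk_j\Delta_{vj}.
\end{equation}

Finally, $\Delta_{vj}=K_vk_j\,m_{vj}$, where $m_{vj}=\E\Cov(F_{vj}(h_{vj}),h_{vj}\mid t_{vj})\ge0$ by association. The envelope condition \eqref{env} gives
\begin{equation}\label{step3}
W_vk_j\Delta_{vj}=W_vK_v\,k_j^2\,m_{vj}\le W_vK_v\,w_jk_j\,m_{vj}=W_{vj}\Delta_{vj}.
\end{equation}
Combine \eqref{step1}, \eqref{step2} and \eqref{step3}, and sum over $v$. For the norm bound, $\hat q_{j,\sigma}\le2q_{j,\sigma}$ implies $\|\theta^*_v\|^2\le2\sum_jk_j^2\Var h_{vj}\le2$. \qed

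\subsubsection{Proof of Lemma \ref{lem:fit}}\label{pf:fit}
Since $\E G=0$, we have
\[
\omega_s:=\E[(G-\E[G\mid c_s])\Psi]=a-\sum_\sigma b_{s,\sigma}M_{s,\sigma}.
\]
The coin $S$ is part of $t$ and is independent of everything else. The vector to be bounded is therefore $B^{-1}\sum_s\omega_s$.

Let $\hat\omega_s=\theta_{s+1}-\theta_s$. By \eqref{white} and regularity, $\|\hat M_{s,\sigma}\|\le2B^{3/2}$. Also $\sum_\sigma|b_{s,\sigma}|\le\E|G|\le\kappa$. Hence
\[
\|\hat\omega_s-\omega_s\|\le\|\hat a-a\|+2B^2\|\hat b_s-b_s\|+\kappa/B\le\zeta':=\zeta+\kappa/B .
\]
By \eqref{white} we have $\|\omega_s\|\le2\kappa$ and $\E u_s^2\le3$. Lemma \ref{lem:round} then gives $\ip{\theta_s}{\omega_s}\le C\kappa B^{-1/4}\|\theta_s\|$. Put $a_0=C\kappa B^{-1/4}+\zeta'$ and $b_0=2\kappa+\zeta'$. Expanding the square,
\[
\|\theta_{s+1}\|^2\le\|\theta_s\|^2+2a_0\|\theta_s\|+b_0^2\le(\|\theta_s\|+a_0)^2+b_0^2 .
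\]
By induction, $\|\theta_{s+1}\|\le a_0s+b_0\sqrt s$. As $\theta_{B+1}=\sum_s\hat\omega_s$, we conclude that
\[
\Big\|\frac1B\sum_s\omega_s\Big\|\le a_0+\frac{b_0}{\sqrt B}+\zeta'\le C\kappa B^{-1/4}+3\zeta .
\]
This proves the lemma. \qed

\subsection{Small kernels (Proof of Theorem \ref{thm:main})}\label{pf:main}
Let $\delta_0=\delta/C_0$ for a large absolute constant $C_0$. Let $\mathcal W_\ell$ be the set of points of the lattice $(\delta_0/\sqrt{d_\ell})\,\mathbb Z^{d_\ell}$ with norm at most $1+\delta_0$. The lattice cubes centered at these points lie in the ball of radius $5/2$. The unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$, so $|\mathcal W_\ell|\le(11/\delta_0)^{d_\ell}$.

Round each coordinate of $k^{(\ell)}$ away from zero to the lattice. The result satisfies \eqref{env} and is within $\delta_0$ of $k^{(\ell)}$. Hence $\mathcal W=\mathcal W_2\times\dots\times\mathcal W_D$ contains an envelope of cost at most $\Lambda=e^{\delta_0D}$.

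Run shared DeepCal with this $\Lambda$ and accuracy $\eps/2$ for each element of $\mathcal W$, using the same examples every time. Discard any run that meets a zero empirical frequency. The rounded envelope does not depend on the data, so its run succeeds with probability at least $0.9$ by the proof of Theorem \ref{thm:env}. No union bound is needed at this stage.

It remains to select a good predictor. All candidates take values in $[\bar y-B,\bar y+B]$, and we may assume $|\bar y-\E y|\le1$. So $(y-\hat f(x))^2$ has variance at most $CB^4$ for each candidate. The median-of-means estimator on $CB^4\eps^{-2}N\log(11/\delta_0)$ fresh examples estimates all the risks $\E(y-\hat f)^2$ to within $\eps/4$, with probability at least $0.99$. We have $\E(y-\hat f)^2=\E(f-\hat f)^2+\E\xi^2$. The candidate with the smallest estimated risk therefore has error at most $\eps$.

Since $\delta\ge1/D$, the total sample size is at most $N(e^{\delta_0D}D/\eps)^C\log p$. The choice of $C_0$ turns this into the stated bound. Each run takes time $(p/\eps)^C$, because $D\le\log_2p$.

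For (i), take $\delta=\gamma/2$, so that $e^{\delta D}\le p^{3\gamma/4}$. If $\gamma/2<1/D$, then $p$ is bounded in terms of $d$ and $\gamma$, and we use $\delta=1/D$ instead. For (ii), take $\delta=1/D$. In both cases use $N\le d\log_2p$. \qed

\subsection{Statistical queries (Proof of Theorem \ref{thm:sq})}
\textbf{Lower bound.} Draw the kernels independently and uniformly from the unit sphere. With identity activations, $f(x)=\ip Kx$, where $K=\bigotimes_\ell k^{(\ell)}$. Let $K'$ be an independent copy of $K$, and put
\[
\tau=e^{-\delta D},\qquad a=(d-1)/2,\qquad\beta=\Pro\big(|\ip K{K'}|>\tau^2/2\big).
\]
By rotation invariance, this probability is unchanged if we condition on $K$.

We first bound $\beta$. We have $\ip K{K'}=\prod_\ell m_\ell$, where the $m_\ell$ are independent and $1-m_\ell^2\sim\mathrm{Beta}(a,1/2)$. This law stochastically dominates $\mathrm{Beta}(a,1)$. Hence $X_\ell=-\log m_\ell^2\ge1-m_\ell^2$ satisfies $\Pro(X_\ell\le u)\le u^a$ for all $u>0$. It follows that $\E e^{-sX_\ell}\le\Gamma(a+1)s^{-a}\le(2a/s)^a$ for $s>0$. The event defining $\beta$ implies $\sum_\ell X_\ell\le4\delta D+\log4\le6\delta D$. Markov's inequality with $s=a/(6\delta)$ gives
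\[
\beta\le(12e\delta)^{aD}.
\]

Let $P_0$ be the law under which $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,2)$ are independent. Let $L_K$ be the density, with respect to $P_0$, of one example generated by $K$. Mehler's formula gives $L_K=\sum_{j\ge0}2^{-j/2}H_j(\ip Kx)H_j(y/\sqrt2)$, where the $H_j$ are the orthonormal Hermite polynomials. Therefore
\[
\big|\E_0[(L_K-1)(L_{K'}-1)]\big|=\Big|\sum_{j\ge1}\big(\ip K{K'}/2\big)^j\Big|\le|\ip K{K'}| .
\]
Fix a query $q$. Let $\mathcal S$ be the set of $K$ with $\E_Kq-\E_0q>\tau$, and let $\pi$ be its probability. By Cauchy--Schwarz in $L^2(P_0)$,
\[
\tau^2\pi^2\le\E\big[\one\{K,K'\in\mathcal S\}\,|\ip K{K'}|\big]\le\tau^2\pi^2/2+\pi\beta .
\]
Thus $\pi\le2\beta/\tau^2$, and the same holds for $-q$. So $\E_0q$ is a valid answer except on a set of $K$ of probability at most
\[
4\beta e^{2\delta D}\le\tfrac14(\delta/c_0)^{aD},
\]
for a small enough absolute constant $c_0$. In particular $\beta\le1/16$.

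Fix the coins of an algorithm that makes fewer than $(c_0/\delta)^{aD}$ queries, and answer every query according to $P_0$. All these answers are valid except with probability $1/4$, and the resulting $\hat f$ does not depend on $K$. If $\hat f$ has error at most $1/8$ for both $K$ and $K'$, then $\|K-K'\|^2\le1/2$, so $\ip K{K'}\ge3/4>\tau^2/2$. Hence $\hat f$ is accurate for a set of $K$ of probability at most $\beta$. The success probability is at most $1/4+1/16<3/4$.

\medskip\noindent\textbf{Upper bound.} Run the algorithm of Section \ref{pf:main} with $\eps=1/8$. The input law is known, so quantities that do not involve labels need no queries. The remaining quantities are the means of
\[
y,\qquad y\sum_vW_v\big(\psi(x_v)-\E\psi\big),\qquad y\,\one\{t_{\rm root}=\sigma\},\qquad(y-\hat f(x))^2 ,
\]
averaged over the coins. Put $R=(e^{\delta_0D}dD)^C$. Since $|\E y|\le1$, each of these variables has second moment at most $R$, and its mean is needed to within $1/R$. Clipping it at $\pm2R^2$ changes the mean by at most $1/(2R)$. One query of tolerance $1/(4R^3)$ therefore suffices. For large $C_0$ and $\delta\ge C\log(dD)/D$, we have $4R^3\le e^{\delta D}$. The number of queries is at most $|\mathcal W|\,R\le(C/\delta)^{dD}$. \qed

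\subsection{Kernels of any length (Proof of Theorem \ref{thm:sqrt})}
Estimating the covariances of each node separately would take order $p$ examples. The next lemma, proved in Section \ref{pf:joint}, uses weight sharing to reduce this to $\sqrt p$, even though the features differ from node to node.

\begin{lemma}\label{lem:joint}
Fix a layer $\ell$ and $\eta,\beta\in(0,1/2]$. For each node $v$ in the layer, let $\psi_v$ be a randomized map from patches to the unit ball of $\R^{m_0}$. From
\[
(\sqrt p+d_{\max})(m_0D/\eta)^C\log(p/\beta)
\]
examples, one can compute vectors $\hat e_v$ such that, with probability at least $1-\beta$,
\[
\sum_v\|\hat e_v-\Cov(g_v,\psi_v)\|^2\le\eta^2 .
\]
The number of operations and of evaluations of the $\psi_v$ is polynomial in $p$ and the sample size.
\end{lemma}

We analyze nodewise DeepCal with the envelope $w=k$. Then $W_v=K_v$ and $\Lambda=1$.

Consider layer $\ell\ge1$. Block $j$ of the vector $a$ at node $v$ is $\Cov(g_{vj},\Psi_{v,j})$. So one application of Lemma \ref{lem:joint} in layer $\ell-1$, to the features $\Psi_{v,j}/(2B^2)$, estimates all these vectors. In each round $s$, one application in layer $\ell$, to the indicator vectors of $c_s$, estimates all the vectors $b_s$. Take $m_0=B^2$, $\eta=B^{-5}$ and $\beta=1/(200DB)$. With probability at least $0.99$, the errors $\zeta_v$ of Lemma \ref{lem:fit} satisfy $\sum_v\zeta_v^2\le CB^5\eta^2\le C/B$ in every layer.

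Apply Lemma \ref{lem:fit} at each node with $\kappa=2|K_v|$. By Lemma \ref{lem:tele} and Cauchy--Schwarz,
\[
\Phi_\ell-\Phi_{\ell-1}\le\sqrt2\sum_v|K_v|\big(C|K_v|B^{-1/4}+3\zeta_v\big)\le CB^{-1/4}.
\]
Now use \eqref{phi0}, take $B=\lceil(CD/\eps)^4\rceil$, and apply Lemma \ref{lem:out}. \qed

\subsubsection{Proof of Lemma \ref{lem:joint}}\label{pf:joint}
Let $r=\max\{m_0,\lceil(CD/\eta^2)^2\rceil\}$. We extend the features upward, so that every node in layers $\ell,\dots,D$ has a feature $\psi_v$ of dimension at most $r$.

\medskip\noindent\textbf{The estimator.} Process the layers $i=\ell+1,\dots,D$ in turn, with fresh examples for each. For $v$ in layer $i$, let $\chi_v$ be the feature of a generic patch that applies $\psi_{vj}$ to its $j$th sub-patch and concatenates the results. Its dimension is $m\le d_ir$. Let $A_v\in\R^{p_i\times m}$ have rows $\Cov(g_u,\chi_v)$, where $u$ ranges over \emph{all} nodes of layer $i$. We show below how to compute a symmetric matrix $\hat H_v$ with
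\begin{equation}\label{gram}
\|\hat H_v-A_v^TA_v\|\le1/r .
\end{equation}
Let the columns of $U_v$ be its top $r$ orthonormal eigenvectors, with $U_v=I$ if $m\le r$. Put $\psi_v=U_v^T\chi_v$.

Write $e_v=\Cov(g_v,\psi_v)$. At the root, we compute $\hat e_{\rm root}$ within $1/r$ of $e_{\rm root}$. We then descend to layer $\ell$ by setting $(\hat e_{v1},\dots,\hat e_{vd_i})=U_v\hat e_v$.

Each of the features $\psi_v$ and $\chi_v$ satisfies
\begin{equation}\label{subg}
\E\exp\ip{b}{\psi-\E\psi}\le\exp(\|b\|^2/2)\quad\text{for all }b .
\end{equation}
In layer $\ell$ this is Hoeffding's lemma. It is preserved by concatenating independent vectors and by applying $U_v^T$. In particular, all these features have covariance at most $I$.

\medskip\noindent\textbf{Error of the compression.} Define a linear map $R_v$ on square-integrable functions of a patch by
\[
R_vG=(I-U_vU_v^T)\Cov(G,\chi_v).
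\]
It has norm at most one. We have $(e_{v1},\dots,e_{vd_i})=\Cov(g_v,\chi_v)$ and $e_v=U_v^T\Cov(g_v,\chi_v)$. By Pythagoras,
\begin{equation}\label{pyth}
\sum_j\|\hat e_{vj}-e_{vj}\|^2=\|\hat e_v-e_v\|^2+\|R_vg_v\|^2 .
\end{equation}
We claim that $\sum_v\|R_vg_v\|^2\le C/\sqrt r$ in each layer. Summing \eqref{pyth} over the layers then bounds the total squared error by $r^{-2}+CD/\sqrt r\le\eta^2$.

To prove the claim, note that $\|A_v\|_F^2\le\sum_u\|g_u\|_2^2\le1$. So the $(r+1)$st eigenvalue of $A_v^TA_v$ is at most $1/r$. By \eqref{gram} and Weyl's inequality, $\|A_v(I-U_vU_v^T)\|^2\le3/r$. Define $T:\R^{p_i}\to L^2$ by $Tb=\sum_ub_ug_u$. Since $R_vT=(I-U_vU_v^T)A_v^T$, we have
\[
\|R_vT\|^2\le3/r\quad\text{for every }v .
\]

Next we show that $T$ is close to a map of low rank. By weight sharing, $g_u=K_uF_u(h)$ with the same function $h$ of the generic patch for all $u$. Let $J=\lceil\sqrt r\rceil$, and let $\tilde h$ be the point nearest to $h$ among $J$ equally spaced points from $\E h-\sqrt J$ to $\E h+\sqrt J$. Lemma \ref{lem:basic} gives $\|h-\tilde h\|_2^2\le C/J$. Define $\tilde T$ like $T$, with $\tilde h$ in place of $h$. It has rank at most $J$, and
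\[
\|T-\tilde T\|_F^2\le\sum_uK_u^2\,\|h-\tilde h\|_2^2\le C/J .
\]
Let $\Pi$ be the orthogonal projection onto $(\ker\tilde T)^\perp$, and let $\one_v$ be the $v$th coordinate vector. Then $g_v=T\Pi\one_v+(T-\tilde T)(I-\Pi)\one_v$. Hence
\[
\sum_v\|R_vg_v\|^2\le\frac6r\sum_v\|\Pi\one_v\|^2+2\|T-\tilde T\|_F^2\le\frac{6J}r+\frac CJ\le\frac C{\sqrt r}.
\]

\medskip\noindent\textbf{Proof of \eqref{gram}.} Fix $v$ and write $A=A_v$. For a pair of examples, put $Y=(y-y')/2$, and let $X\in\R^{p_i\times m}$ have rows $\chi_v(x_u)-\chi_v(x'_u)$. Then $\E[YX]=A$. The rows of $X$ are independent, so \eqref{subg} gives $\E\exp\ip XZ\le\exp\|Z\|_F^2$ for every matrix $Z$.

Let $\bar Y$ be $Y$ clipped to $[-L,L]$, where $L=Cr$, and let $\bar A=\E[\bar YX]$. Since $\|Y\|_4\le4$, Cauchy--Schwarz gives $\|\bar A-A\|_F\le\sqrt2\,\|Y-\bar Y\|_2\le1/(10r)$.

Let $\hat A=\bar A+E$ and $\hat A'=\bar A+E'$ be the averages of $\bar YX$ over two independent sets of $n$ pairs. For each $Z$, the centered variable $\ip EZ$ is subgaussian with parameter $CL\|Z\|_F/\sqrt n$. Let $\lambda=\log(Cp/\beta)$. A union bound over $1/4$-nets of the unit spheres shows that, for any fixed $Z\in\R^{p_i\times m}$, with probability at least $1-4e^{-\lambda}$,
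\[
\|E\|\le CL\sqrt{\frac{p_i+m+\lambda}n}\qquad\text{and}\qquad\|Z^TE\|\le CL\|Z\|\sqrt{\frac{m+\lambda}n}.
\]
The second bound needs nets only in $\R^m$, because $\|Z^TE\|=\sup\ip E{Zb_1b_2^T}$ over unit vectors $b_1,b_2\in\R^m$. Apply it to $E$ with $Z=\bar A$. Apply it also to $E'$ with $Z=\hat A$, conditionally on $\hat A$. As $\|\bar A\|\le2$,
\[
\|\hat A^T\hat A'-\bar A^T\bar A\|\le\|\hat A^TE'\|+\|E^T\bar A\|\le CL\sqrt{\frac{m+\lambda}n}+CL^2\frac{\sqrt{(p_i+m+\lambda)(m+\lambda)}}n .
\]
We have $m\le d_{\max}r$ and $p_im\le pr$. So the right side is at most $1/(2r)$ once $n\ge C(\sqrt p+d_{\max})r^5\lambda$. The symmetric part of $\hat A^T\hat A'$ then satisfies \eqref{gram}.

At the root we form $\hat A$ in the same way for the feature $\psi_{\rm root}$, from fresh examples. It has a single row, and the bounds on $\|E\|$ and $\|\bar A-A\|_F$ give error at most $1/r$. All nodes of a layer use the same examples. A union bound over the at most $2p$ nodes completes the proof. \qed

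\subsection{Recovering the kernels (Proof of Theorem \ref{thm:ker})}
Each $z_v$ is $1$-Lipschitz, and its gradient vanishes almost everywhere on each of its level sets. Each $\phi_\ell$ has at most countably many kinks. The chain rule therefore gives $\partial_if=K_iA_i$ almost everywhere. We first approximate $\nabla f$ using $\hat f$, and then remove the factors $A_i$.

\medskip\noindent\textbf{Approximating the gradient.} Let $\tau\in(0,1/2)$, $\rho=1-\tau^3$ and $x'=\rho x+\sqrt{1-\rho^2}\,x''$, where $x''$ is an independent standard Gaussian vector. Write $z'_v=z_v(x')$. The Hermite expansion gives $\E(z_v-z'_v)^2\le2(1-\rho)\E\|\nabla z_v\|^2\le2\tau^3$. Hence $\Pro(|z_v-z'_v|>\tau)\le2\tau$.

For $v$ in layer $\ell\ge1$, let $b_v$ be the unit vector whose entries are the products of the kernel weights from the leaves below $v$ up to $v$. Put $J_v=\ip{\nabla z_v}{b_v}\in[0,1]$. Telescoping the product $A_i$ along its path gives
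\[
\|\nabla f(x)-\nabla f(x')\|^2\le\sum_iK_i^2|A_i(x)-A_i(x')|\le\sum_{\ell=1}^D\ \sum_{v\text{ in layer }\ell}K_v^2\,J_v(x)\,|\phi'_\ell(z_v)-\phi'_\ell(z'_v)| .
\]
For every $t\in\R$, Gaussian integration by parts yields
\[
\E\big[J_v\one\{|z_v-t|\le\tau\}\big]=\E\big[\ip{x_v}{b_v}\operatorname{clip}_{[-\tau,\tau]}(z_v-t)\big]\le\tau .
\]
When $|z_v-z'_v|\le\tau$, the difference $|\phi'_\ell(z_v)-\phi'_\ell(z'_v)|$ is at most $\int\one\{|z_v-t|\le\tau\}\,|d\phi'_\ell|(t)$. Therefore
\[
\E\|\nabla f(x)-\nabla f(x')\|^2\le D(V+2)\tau .
\]

Define $U(x)=(1-\rho^2)^{-1/2}\,\E[(\hat f(x')-\bar y)\,x''\mid x]$. With $f$ in place of $\hat f$, this equals $\E[\nabla f(x')\mid x]$. By Bessel's and Jensen's inequalities,
\[
\E\|U-\nabla f\|^2\le2\eps/\tau^3+2D(V+2)\tau .
\]
Let $\beta=(\alpha^2\eta/C)^4$ and $\tau=\beta^2/(24DV)$. For the stated $\eps$, the right side is at most $\beta^2/2$. Since $|\hat f-\bar y|\le B$, we may replace the conditional expectation in $U$ by an average over polynomially many draws of $x''$. This gives a random vector, still denoted by $U$, that we can sample and that satisfies
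\[
\sum_i\|U_i-K_iA_i\|_2^2\le\beta^2 .
\]

\medskip\noindent\textbf{Removing the activation gains.} Put $\nu_i=\|U_i\|_2$. Call $i$ \emph{good} if $K_i\ne0$ and $\|U_i-K_iA_i\|_2\le\sqrt\beta\,|K_i|$. The other coordinates satisfy $\sum K_i^2\le\beta$ and $\sum\nu_i^2\le4\beta$. For good $i$ we have $\E A_i\ge\alpha$, by Jensen's inequality in case (b). Hence $\E U_i$ has the sign of $K_i$, and both $|\E U_i|$ and $\nu_i$ lie in $[\alpha|K_i|/2,\,2|K_i|]$.

In case (a), let $\hat K_i$ be $\nu_i^2/\E U_i$ clipped to $[-4\nu_i/\alpha,4\nu_i/\alpha]$, or zero if $\E U_i=0$, and put $\chi=1$. For good $i$ the clipping has no effect. Since $A_i^2=A_i$, we get $\hat K_i=K_i(1+O(\sqrt\beta/\alpha))$.

In case (b), let
\[
\hat K_i=\operatorname{sign}(\E U_i)\exp\E\log\big(|U_i|+\beta^{1/4}\nu_i\big),\qquad\chi=\exp\E\log A_i\in[\alpha,1].
\]
The number $\chi$ does not depend on $i$, because $\log A_i$ is a sum over the layers and all $z_v$ in a layer have the same law. For good $i$, replacing $|U_i|$ by $|K_i|A_i$ changes the expected logarithm by at most $\sqrt\beta|K_i|/(\beta^{1/4}\nu_i)\le2\beta^{1/4}/\alpha$. Dropping the term $\beta^{1/4}\nu_i$ then changes it by at most $2\beta^{1/4}\E[1/A_i]\le2\beta^{1/4}/\alpha$. Thus $\hat K_i=\chi K_i(1+O(\beta^{1/4}/\alpha))$.

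In both cases $|\hat K_i|\le4\nu_i/\alpha$ for every $i$. Adding the good and the remaining coordinates, we obtain
\begin{equation}\label{rankone}
\Big\|\hat K-\chi\bigotimes_{\ell=1}^Dk^{(\ell)}\Big\|_F\le C\beta^{1/4}/\alpha .
\end{equation}
The expectations defining $\hat K$ are computed by simulation. Set $\hat K_i=0$ whenever the estimate of $\nu_i$ is below $\alpha\sqrt{\beta/p}$. The good coordinates lost in this way have $\sum K_i^2\le C\beta$. For the others, inverse-polynomial additive accuracy suffices to preserve \eqref{rankone}. All simulated variables have polynomially bounded variance, so polynomially many draws achieve this accuracy with probability $0.99$.

Finally, let $\hat k^{(\ell)}$ be the top left singular vector of the mode-$\ell$ unfolding of $\hat K$. The corresponding unfolding of $\chi\bigotimes_\ell k^{(\ell)}$ has rank one, left singular vector $k^{(\ell)}$ and singular value $\chi\ge\alpha$. By \eqref{rankone} and Wedin's theorem, $\min_\pm\|\hat k^{(\ell)}\pm k^{(\ell)}\|\le C\beta^{1/4}/\alpha^2\le\eta$. \qed

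\end{document}
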